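# Sparse Autoencoders, Dense Again? Noise and Overcompleteness in Variance-Gated VAEs with Affine Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a variational sparse autoencoder be trusted to choose its own sparsity level? VAEase (Lu et al., 2025) is designed to do so, and on noiseless data its active latents are reported to match local manifold dimensions. We show that this guarantee cannot be extended to noisy data. We study the population loss with a learned affine decoder, a learned decoder variance, and an unrestricted encoder. The data are Gaussian on a union of subspaces of $\mathbb R^d$ of mean dimension $o(d/\log d)$, with arbitrarily weak isotropic Gaussian noise added. The width $\kappa$ is at least twice the sum of the subspace dimensions.

As $d$ and $\kappa/d$ grow, the optimal loss falls $(1+o(1))\,d\log(\kappa/d)$ below the data entropy. Every global minimizer then has $(1+o(1))\,d$ active latents on most inputs, where active means a posterior standard deviation of at most $(d/\kappa)^{1/3}$. The model therefore reports the *ambient* dimension. This holds for a broad class of gates, and we give explicit lower bounds at realistic widths. We also determine what a repair must cost. For a hard gate, polynomial width and bounded subspace dimensions, charging a price per active latent ends the dense phase at price $\log(\kappa/d)$, within a window of constant width.

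## 1 Introduction

A sparse autoencoder (SAE) represents each input with a few elements of a learned dictionary. How few is normally set by a penalty weight or a top-$k$ rule. Lu et al. (2025) proposed VAEase to remove this choice. It is a variational autoencoder (VAE) in which each latent is multiplied by one minus its posterior standard deviation, and whose decoder variance is learned. Their Theorem 4.5 states that, for data lying exactly on a union of manifolds and as the decoder variance vanishes, global minimizers activate as many latents as the local manifold dimension. The only condition on the width is that it be large enough.

In language-model applications the data are not exactly low-dimensional, the decoder is affine, and the dictionary is usually much wider than the input (Gao et al., 2024). The theorem above excludes noise, and every experiment of Lu et al. uses fewer latents than input dimensions. We ask whether self-tuned sparsity survives when noise and overcompleteness occur together, and we prove that it does not.

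The following summary refers to affine decoders and noisy Gaussian data on a union of low-dimensional subspaces, with at least half of the latents to spare. Section 4 gives more general hypotheses.

- **Sharp law:** For large $\kappa/d$, we determine the optimal loss and the number of active latents to leading order. That number is $d$, however weak the noise (Theorem 4.4). No gate in the class of Definition 4.3 avoids this, and neither does a constant price per active latent.
- **Finite widths:** On average, at least $\min(\kappa,d)/250$ latents contribute to the reconstruction whenever the mean subspace dimension is at most $\min(\kappa,d)/200$ (Corollary 4.7). This includes undercomplete models. For $8$-dimensional subspaces of $\mathbb R^{1024}$ and $\kappa=33d$, Section 5 obtains more than $217$.
- **Cost of a repair:** With a hard gate, the critical price per active latent is $\log(\kappa/d)$. A sufficiently large price recovers the subspace dimensions with high probability as the noise vanishes (Theorem 4.8).

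All results concern global or near-global minimizers of the population loss over unrestricted encoders. They describe what the objective prefers, and make no claim about what a particular optimizer finds.

## 2 Basics of Self-Tuned Sparse Autoencoding

### 2.1 Variance-Gated VAEs

An encoder maps $x\in\mathbb R^d$ to means $\mu(x)\in\mathbb R^\kappa$ and standard deviations $\sigma(x)\in(0,\infty)^\kappa$. Latents $z_j\sim\mathcal N(\mu_j,\sigma_j^2)$ are drawn independently. The decoder $f$ receives $\tilde z_j=g(\sigma_j)z_j$, where $g$ is a fixed *gate*. With decoder variance $\gamma>0$, the loss is

$$
\mathcal L_0=\frac d2\log(2\pi\gamma)+\mathbb E\Big[\frac{\|x-f(\tilde z)\|^2}{2\gamma}+\sum_{j=1}^\kappa\Big(\frac{\mu_j^2}{2}+\psi(\sigma_j)\Big)\Big],
\qquad \psi(\sigma):=\frac{\sigma^2-1}{2}-\log\sigma\ge 0. \tag{1}
$$

The ordinary VAE has $g\equiv1$, and VAEase has $g(\sigma)=1-\sigma$.

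**Noiseless data.** Dai & Wipf (2019) and Zheng et al. (2022) relate the active latents of optimal VAEs to manifold dimension, and Lu et al. (2025) extend this line of work to unions of manifolds. Koehler et al. (2022) exhibit nonlinear VAEs whose loss tends to $-\infty$ with too many active latents.

**Learned variance.** Lu et al. note that giving $\sigma$ to the decoder as a separate input lets it bypass the regularizer, and they use a gate to prevent this. Wipf & Rao (2007) observed that learning the noise variance is unreliable in sparse Bayesian learning with a fixed overcomplete dictionary.

### 2.2 Fitting Noise with Many Atoms

**Minimal penalties.** In regression with a fixed design, selection among many variables requires a penalty logarithmic in their number. Smaller penalties select very large models (Foster & George, 1994; Birgé & Massart, 2007; see Bellec, 2018, for the Lasso). Our threshold is of this kind. Here, however, the dictionary and the variance are both optimized, and the penalty is implicit in the gate.

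**Sparse approximation.** Fletcher et al. (2006) and Akçakaya & Tarokh (2007) bound how well sparse combinations can approximate generic vectors. Jeong & Kim (2009) and Venkataramanan et al. (2012) give constructions that convey information through the choice of atoms. We use that idea, but need a construction that remains efficient when the number of selected atoms reaches $d$.

**Wide SAEs.** Dorrell (2026) and Bhalla et al. (2026) study how features split in deterministic SAEs. For the $\ell_1$ objective, Dorrell discusses wide optima with one atom per data point. The self-tuned objective goes to the opposite extreme. We know of no earlier characterization of its optima on noisy data.

## 3 How a Gate Rewards Dense Codes

An ordinary VAE loss is never smaller than the differential entropy of the data. A gated loss can be, because the decoder sees which latents are switched on and (1) does not charge for this information. Two steps make the effect large.

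1. Give a pair of noise coordinates a fan of $N$ atoms. One active latent sends the radius at the usual cost, while its index sends the angle for free. After $\gamma$ is lowered, the loss has dropped by about $\log N$.
2. The pair leaves a single, much smaller residual coordinate. Pair these residuals and repeat. This *tournament* uses $d$ latents per input, and almost all of them save about $\log(\kappa/d)$.

Neither step depends on the scale of the noise.

To conclude that minimizers are dense, we must show that no sparser model saves as much. Counting supports is not enough, for two reasons. Under a soft gate, a latent with $\sigma_j$ near $1$ and a long decoder column can carry signal without appearing active. A model may also activate many more than $d$ latents, on many different scales.

We handle both by converting any gated model into a true density model. Its variance depends on the input and is set by the $d$-th longest active column. Table 1 summarizes the outcome.

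*Table 1: Mean number of active latents under a price $p$ per active latent. Here $\Lambda=\log(\kappa/d)\to\infty$, $t>0$ is fixed, and the hypotheses are those of Section 4.*

| Gate | Price | Active latents divided by $d$ |
|---|---|---|
| Any admissible gate, including VAEase | $0\le p\le\Lambda/5$ | $1+o(1)$ |
| Hard gate | $p=\Lambda-t$ | at least $1-17/t-o(1)$ |
| Hard gate | $p=\Lambda+t$ | at most $e^{1-t}+o(1)$ |

## 4 Analysis

### 4.1 Preliminaries

Throughout, $d\ge2$, logarithms are natural, $u_+=\max(u,0)$, and $\log_+u=\log\max(u,1)$.

**Definition 4.1 (Noisy sparse data).** The vector $x\in\mathbb R^d$ has a density with finite differential entropy $h$, and

$$x=b_0+\sum_{j\in S}c_jD_j+\xi .$$

The vectors $b_0,D_1,\dots,D_{\kappa_0}$ are fixed, and $S\subseteq\{1,\dots,\kappa_0\}$ is random. For some $\nu>0$ we require $\mathbb E\|\xi\|^2\le d\nu^2$, $\|D_j\|\ge2\nu$, and $\mathbb E[c_j^2\mid S]\le1$ for $j\in S$. We set

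$$\bar r=\mathbb E|S|,\qquad H=\frac d2\log(2\pi e\nu^2)+\mathbb E\sum_{j\in S}\log\frac{\|D_j\|}{\nu},\qquad J=(H-h)_+ .$$

The *Gaussian case* is the one in which, given $S$, the vectors $(c_j)_{j\in S}$ and $\xi/\nu$ are independent and standard normal, and $D_S=(D_j)_{j\in S}$ has full column rank. Let $Q_S$ be the Gram matrix of the normalized columns of $D_S$, and put $J_0=-\frac12\mathbb E\log\det Q_S$. Then

$$h\ \ge\ h(x\mid S)=\frac d2\log(2\pi e\nu^2)+\frac12\mathbb E\log\det\big(I+\nu^{-2}D_S^\top D_S\big)\ \ge\ H-J_0 .$$

So $J\le J_0$, and this bound does not depend on the noise level.

Our main example is a mixture of centered Gaussians on subspaces of dimensions $r_1,\dots,r_n$, plus isotropic Gaussian noise. Take as the $D_j$ the principal axes of each component, scaled by their standard deviations. Then $\kappa_0=\sum_ir_i$ and $J=0$ for **every** $0<\nu\le\frac12\min_j\|D_j\|$.

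Any distribution with finite variance and entropy also satisfies Definition 4.1 with $\kappa_0=0$. In that case $J$ can be taken to be its KL divergence from the best isotropic Gaussian.

**Definition 4.2 (Active dimensions).** For $0<\tau\le\frac12$, let $\mathcal A_\tau(x)=\{j:\sigma_j(x)\le\tau\}$, and write $\mathcal A=\mathcal A_{1/2}$.

Lu et al. define activity through a limit $\gamma\to0$, and threshold $\sigma$ in their experiments. Since $\gamma$ is learned here, we also use a threshold.

**Definition 4.3 (Gated objective).** A measurable gate $g:(0,\infty)\to\mathbb R$ is *admissible* if $g(1)=0$ and $\frac14\le g\le1$ on $(0,\frac12]$. For a price $p\ge0$, let

$$\mathcal L_p=\mathcal L_0+p\,\mathbb E|\mathcal A(x)| .$$

Let $\mathcal L_p^*$ be its infimum over all $\gamma>0$, all measurable encoders, and all decoders $f(\tilde z)=b+\sum_j\tilde z_jw_j$. For $\Delta\ge0$, a *$\Delta$-minimizer* is a model with $\mathcal L_p\le\mathcal L_p^*+\Delta$.

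Admissible gates include $1-\sigma$, $1-\sigma^2$, $(1-\sigma)^2$, and the *hard gate* $\mathbb 1\{\sigma\le\frac12\}$. VAEase is the first of these with $p=0$. The bounds in the appendix show that $\mathcal L_p^*$ is finite; we do not need it to be attained. The results also hold if $\mu$ must be Lipschitz with an unrestricted constant (see the remark after Lemma A.1).

We use the abbreviations

$$\Lambda=\log\frac\kappa d,\qquad L=\big\lceil\log_2\min(\Lambda,2d)\big\rceil,\qquad \mathcal E=17d+2(\bar r+1)L\Lambda+J,$$

the last two only when $\Lambda\ge7$.

### 4.2 Properties of Global Solutions

**Theorem 4.4.** *Assume data as in Definition 4.1, an admissible gate, $\kappa\ge2\kappa_0$, $\Lambda\ge7$, and $0\le p\le\Lambda/5$. Then*

$$\big|\mathcal L_p^*-h+(\Lambda-p)d\big|\le\mathcal E .$$

*Moreover, with $\tau=(d/\kappa)^{1/3}$, every $\Delta$-minimizer satisfies*

$$\mathbb E\,\big|\,|\mathcal A_\tau(x)|-d\,\big|\ \le\ \frac{8(\mathcal E+\Delta)}{\Lambda}.$$

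Dividing by $d$ gives the following.

**Corollary 4.5.** *Along any sequence of such instances with $\Lambda\to\infty$, $(\bar r+1)L=o(d)$ and $J+\Delta=o(d\Lambda)$, the ratio $|\mathcal A_\tau(x)|/d$ tends to $1$ in mean.*

The second condition holds if $d\to\infty$ and $\bar r=o(d/\log d)$. In our main example $J=0$, so the noise may vanish arbitrarily fast along the sequence. Raising the activity threshold can only increase the count. The conclusion also covers approximate minimizers: any model that collects a $1-o(1)$ fraction of the available saving is dense.

### 4.3 Bounds at Every Width

The constants in Theorem 4.4 make it informative only for very large $\Lambda$. The next result applies at realistic sizes. Let

$$\bar s=\mathbb E\,\#\{j:\ g(\sigma_j)\mu_jw_j\ne0\}$$

be the mean number of latents that contribute to the mean reconstruction. It is at most the mean $\ell_0$ norm of the gated mean code, which is the usual measure of SAE sparsity.

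**Theorem 4.6.** *Assume data as in Definition 4.1 with $\xi\sim\mathcal N(0,\nu^2I)$, an admissible gate, and $\kappa':=\kappa-\kappa_0\ge0$. Put*

$$G=\max\Big\{\tfrac1{10}\min(\kappa',d),\ \big(\lfloor d/2\rfloor-\bar r\big)\log_+\lfloor\kappa'/d\rfloor\Big\}-2\bar r-J-\Delta .$$

*Then every $\Delta$-minimizer of $\mathcal L_0$ satisfies, for all $t\ge1$,*

$$\text{(a)}\quad \bar s\log\frac{18\kappa}{\bar s}\ge G,\qquad\qquad \text{(b)}\quad \mathbb E|\mathcal A|\ge\frac{G-\frac d2\log(8t)-5\kappa e^{-t}}{t+1.2}.$$

*The left side of (a) is read as $0$ when $\bar s=0$.*

**Corollary 4.7.** *If in addition $\kappa\ge2\kappa_0$ and $2\bar r+J+\Delta\le\min(\kappa,d)/100$, then $\bar s\ge\min(\kappa,d)/250$.*

### 4.4 The Price of Sparsity

The natural remedy is to charge for the support, as spike-and-slab and description-length models do (Ramírez & Sapiro, 2012; Tonolini et al., 2019; Vafaii et al., 2026). We use the hard gate, so that every latent reaching the decoder pays the price.

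**Theorem 4.8.** *Assume data as in Definition 4.1, the hard gate, and $\kappa\ge\kappa_0$. Consider a $\Delta$-minimizer of $\mathcal L_p$ over any class of measurable decoders that contains the affine ones.*

*(a) If $\kappa\ge2\kappa_0$, $\Lambda\ge7$ and $0\le p<\Lambda$, then*
$$\mathbb E|\mathcal A|\ge d-\frac{\mathcal E+\Delta}{\Lambda-p}.$$

*(b) For every $p\ge0$,*
$$\mathbb E|\mathcal A|\le e^{1+\Lambda-p}\,d+(p+1)\bar r+J+\Delta .$$

*(c) If $p>\log\kappa$, then*
$$\mathbb E|\mathcal A|\le\bar r+\eta(J),\qquad\text{where}\quad\eta(J)=\frac{\bar r(1+\log\kappa)+J+\Delta+1}{p-\log\kappa}.$$

*(d) Suppose further in (c) that the decoders are affine, the data are in the Gaussian case, and $\bar r<d$. With all problem parameters except $\nu$ fixed,*
$$\limsup_{\nu\to0}\ \mathbb P\big(|\mathcal A(x)|\ne|S|\big)\le\eta(J_0).$$

When $(\bar r+1)L\Lambda+J+\Delta=o(d)$, parts (a) and (b) give the last two rows of Table 1. This condition holds in our main example if $d\to\infty$, $\kappa$ is polynomial in $d$, and $\bar r$ and $\Delta$ are bounded. The transition is then located at $p=\Lambda$ up to an additive constant. Part (d) is a noise-stable counterpart of the dimension recovery statement of Lu et al., and its error probability tends to zero as $p$ grows.

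## 5 Numerical Consequences

Take our main example with $d=1024$ and $128$ subspaces of dimension $8$. Then $\kappa_0=d$, $\bar r=8$ and $J=0$. Table 2 evaluates Theorem 4.6 with $\Delta=1$. The entries are proved bounds rather than experimental results, and they hold for every admissible gate and every noise level allowed in that example.

*Table 2: Lower bounds for all models within one nat of the optimum. The intrinsic dimension is $8$.*

| Width $\kappa$ | $G$ | Contributing latents $\bar s$ | Mean number of latents with $\sigma_j\le\frac12$ |
|---|---|---|---|
| $5d$ | $681.7$ | $>99$ | no bound |
| $33d$ | $1729.7$ | $>217$ | no bound |
| $257d$ | $2777.8$ | $>285$ | $>42$ (using $t=10$) |
| $1025d$ | $3476.5$ | $>315$ | $>89$ (using $t=11$) |

## 6 Conclusions

Variance gating allows the support to change from one input to the next, but it does not charge for the information in that support. With noisy data and a very overcomplete affine decoder, this information is worth about $\log(\kappa/d)$ nats per active latent, up to $d$ latents. Global minimizers collect almost all of it. Within the gated family studied here, sparsity therefore requires a price that grows with the overcompleteness.

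These results do not contradict the noiseless theorem or the undercomplete experiments of Lu et al. They also leave open the behavior of one-layer encoders, finite samples, and soft gates combined with nonlinear decoders.

## A Technical Proofs

Section A.1 constructs models with small loss. Section A.2 develops bounds that every model must obey. The theorems follow by comparing the two. Ties are always broken by index, so all choices are measurable.

### A.1 Feasible Solutions

A *noise code* consists of the following:

- a variance $0<\gamma\le\nu^2$;
- at most $\kappa-\kappa_0$ atoms $y_j\in\mathbb R^d$, each with $\|y_j\|^2\ge3\gamma$;
- a measurable rule assigning to $\xi$ a set $T$ of atoms and coefficients $(\beta_j)_{j\in T}$.

Its *saving* is

$$\Gamma=\frac d2\log\frac{e\nu^2}{\gamma}-\mathbb E\Big[\frac{\|\xi-\sum_{j\in T}\beta_jy_j\|^2}{2\gamma}+\frac12\sum_{j\in T}\Big(\log\Big(1+\frac{\|y_j\|^2}{\gamma}\Big)+\beta_j^2\Big)\Big].$$

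**Lemma A.1.** *For every admissible gate and every noise code,*

$$\mathcal L_p^*\le H-\Gamma+\bar r\Big(\log\frac\nu{\sqrt\gamma}+\frac58\Big)+p\big(\bar r+\mathbb E|T|\big).$$

*Proof.* Add $D_1,\dots,D_{\kappa_0}$ to the atoms and take $b=b_0$. For each atom $y_j$, set

$$s_j=(1+\|y_j\|^2/\gamma)^{-1/2}\le\tfrac12,\qquad w_j=y_j/g(s_j).$$

A latent is *off* when $(\mu_j,\sigma_j)=(0,1)$. It then contributes nothing and costs nothing. Latents without an atom are always off.

A latent is *on* when $(\mu_j,\sigma_j)=(\beta_j,s_j)$. It then adds $\beta_jy_j$ to the mean reconstruction. Its sampling noise, KL term and price total

$$\frac{\|y_j\|^2s_j^2}{2\gamma}+\frac{\beta_j^2}2+\psi(s_j)+p=\frac12\log\Big(1+\frac{\|y_j\|^2}\gamma\Big)+\frac{\beta_j^2}2+p .$$

For each of the finitely many on/off patterns, the loss at $x$ is a strictly convex quadratic in the coefficients. Let the encoder choose the best pattern and coefficients. This is a measurable function of $x$ alone. It does at least as well as switching on $S$ with coefficients $c_j$ and $T$ with coefficients $\beta_j$.

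To bound the cost of the latter choice, use

$$\tfrac12\log(1+\|y\|^2/\gamma)\le\log(\|y\|/\sqrt\gamma)+\tfrac18\qquad\text{when }\|y\|\ge2\sqrt\gamma. \tag{2}$$

Applying (2) to the $D_j$ and using $\mathbb E[c_j^2\mid S]\le1$ gives the claim. ∎

*Remark.* In this model $\sigma$ takes finitely many values, and with $\sigma$ fixed the loss is continuous in $\mu\in L^2$. Lipschitz maps are dense in $L^2$, so the lemma also bounds the infimum over Lipschitz $\mu$. This lemma is our only source of upper bounds on $\mathcal L^*_p$.

The empty code with $\gamma=\nu^2$ has $\Gamma\ge0$. Hence

$$\mathcal L_p^*\le H+(p+1)\bar r\le h+J+(p+1)\bar r. \tag{3}$$

**Lemma A.2 (Tournament dictionary).** *If $\kappa\ge2\kappa_0$, $\Lambda\ge7$ and $0\le p\le\Lambda$, then*

$$\mathcal L_p^*\le h-(\Lambda-p)d+8d+(2\bar r+1)L\Lambda+J. \tag{4}$$

*Proof.*

**Scales.** Let $\lambda=\kappa/d$, and let $N_\ell=\lfloor\lambda4^{-\ell-1}\rfloor$ for $1\le\ell\le L$. Since $4^{L+1}<16\Lambda^2\le e^\Lambda=\lambda$, we have $N_\ell\ge1$ and $N_\ell\ge\lambda2^{-2\ell-3}$. Define

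$$\chi_0=1,\qquad \chi_\ell=\chi_{\ell-1}/N_\ell,\qquad \sqrt\gamma=\nu\chi_L/2 .$$

Because $N_\ell\le\lambda/16$, we have $\log(\nu/\sqrt\gamma)+\frac58\le L\Lambda$.

**Blocks.** Split the coordinates into $\lfloor d/2^L\rfloor$ blocks of size $2^L$ and at most $L$ further blocks whose sizes are smaller powers of two. Either $2^L\ge\Lambda$ or $2^L\ge2d$, so the number of blocks $n_b$ is at most $d/\Lambda+L$.

Arrange each block of size $2^k$ as a complete binary tree. Identify a node of height $\ell$ with its set $I$ of $2^\ell$ coordinates.

**Atoms.** At each node of height $\ell\ge1$, include all vectors

$$2^{\ell/2}\nu\chi_{\ell-1}(\mathbf e_i+\theta\,\mathbf e_{i'}),$$

where $(i,i')$ is an ordered pair of coordinates from different children and

$$\theta\in\{-1+(2m-1)/N_\ell:\ 1\le m\le N_\ell\}.$$

For each coordinate $i$ in a block of size $2^k$, also include the axis atom $2^{k/2}\nu\chi_k\mathbf e_i$.

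Every atom has norm at least $\nu\chi_L=2\sqrt\gamma$. The number of atoms is at most

$$d+\sum_{\ell=1}^Ld2^{-\ell}\cdot2\cdot4^{\ell-1}N_\ell\le d+\kappa/8\le\kappa/2\le\kappa-\kappa_0 .$$

**Encoding.** Start with residual $\xi$ and process nodes from the leaves upward. We maintain the following invariant. After a node $I$ of height $\ell$ has been processed, the residual on $I$ is supported on one coordinate, the *survivor*, and has absolute value at most $\chi_\ell\|\xi_I\|$. This holds at the leaves.

At an internal node, let the survivors $i,i'$ of its children have values $\zeta,\zeta'$, ordered so that

$$|\zeta'|\le|\zeta|\le\chi_{\ell-1}\|\xi_I\|.$$

Some grid value $\theta$ satisfies $|\zeta'-\theta\zeta|\le|\zeta|/N_\ell$. Subtracting $\zeta(\mathbf e_i+\theta\mathbf e_{i'})$ preserves the invariant, with survivor $i'$. This uses one atom, whose coefficient satisfies $\beta^2\le2^{-\ell}\|\xi_I\|^2/\nu^2$.

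At each root $I$, remove the last survivor with an axis atom. Its coefficient satisfies $\beta^2\le\|\xi_I\|^2/\nu^2$.

The final residual is zero and $|T|=d$. Nodes of equal height are disjoint, so $\sum_T\beta_j^2\le2\|\xi\|^2/\nu^2$. Therefore $\frac12\mathbb E\sum_T\beta_j^2\le d$.

**Saving.** Within a block of size $2^k$, the selected atoms satisfy

$$\sum\log\frac{\|y_j\|}\nu\le\sum_{\ell=1}^k2^{k-\ell}\Big(\log\chi_{\ell-1}+\frac{\ell+1}2\log2\Big)+\log\chi_k+\frac k2\log2 .$$

On the right, $-\log N_m$ occurs $1+\sum_{\ell=m+1}^k2^{k-\ell}=2^{k-m}$ times. We have $\log N_m\ge\Lambda-(2m+3)\log2$ and $k/2\le2^k/4$. So the right side is at most

$$-(2^k-1)\Lambda+2^k(\log2)\Big[\sum_{\ell\ge1}2^{-\ell}\Big(2\ell+3+\frac{\ell+1}2\Big)+\frac14\Big]\le-(2^k-1)\Lambda+6.1\cdot2^k,$$

since the bracket equals $8.75$. Summing over blocks and applying (2),

$$\Gamma\ge\frac d2+(d-n_b)\Lambda-6.1d-\frac d8-d\ \ge\ d\Lambda-8d-L\Lambda .$$

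Lemma A.1 now gives (4), because $H\le h+J$ and $p\bar r\le\bar rL\Lambda$. ∎

**Lemma A.3 (Axes and fans).** *Under the hypotheses of Theorem 4.6, $\mathcal L_0^*+\Delta\le h-G$.*

*Proof.*

**Axes.** Take $\gamma=\nu^2$ and atoms $\sqrt3\,\nu\mathbf e_i$ for $i\le\min(\kappa',d)$. Write $\zeta=\xi_i/\nu$. Switch atom $i$ on when $|\zeta|>\frac32$, with coefficient $\sqrt3\zeta/4$. This replaces the cost $\zeta^2/2$ by $\zeta^2/8+\log2$. Each atom therefore saves

$$\tfrac38\,\mathbb E\big[\zeta^2\,\mathbb 1\{|\zeta|>\tfrac32\}\big]-(\log2)\,\mathbb P\big(|\zeta|>\tfrac32\big)\ \ge\ \tfrac38(0.522)-(0.694)(0.134)\ >\ \tfrac1{10}.$$

Lemma A.1 gives the bound corresponding to the first entry of the maximum in $G$.

**Fans.** Let $n=\lfloor\kappa'/d\rfloor$. If $n\le1$, the second entry is zero and there is nothing more to prove. Otherwise put $N=2n\ge4$ and $\gamma=\pi^2\nu^2/(6N^2)$, so that $\gamma\le\nu^2/4$.

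Form $\lfloor d/2\rfloor$ coordinate pairs. Give each pair $N$ atoms of norm $\sqrt2\nu$ along equally spaced lines through the origin. Encode the pair by orthogonal projection onto the nearest line.

The angle to that line is uniform on $[-\pi/(2N),\pi/(2N)]$ and independent of the radius. The mean squared residual is thus at most $2\nu^2\pi^2/(12N^2)=\gamma$, and $\mathbb E\beta^2\le1$. Let $a^2=2\nu^2/\gamma=12N^2/\pi^2\ge19$. Then $a^4/(1+a^2)\ge0.95a^2\ge N^2$, so each pair saves at least

$$\log\frac{e\nu^2}\gamma-1-\frac12\log(1+a^2)=\log\frac{a^2}{2\sqrt{1+a^2}}\ge\log n .$$

If $d$ is odd, give the last coordinate one atom of squared norm $\nu^2-\gamma\ge3\gamma$, always on with its optimal coefficient. Its cost is $\xi_d^2/(2\nu^2)+\frac12\log(\nu^2/\gamma)$, so its saving is zero.

At most $nd\le\kappa'$ atoms are used, and $\log(\nu/\sqrt\gamma)+\frac58\le\log n+2$. Lemma A.1 gives the bound corresponding to the second entry. ∎

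### A.2 Lower Bounds on the Loss

Fix any model with an affine decoder and finite loss. Write $w_j=\sqrt\gamma\,a_ju_j$ with $a_j\ge0$ and $\|u_j\|=1$. Define

$$v_j=a_jg(\sigma_j)\mu_j,\qquad\rho=\frac{x-b}{\sqrt\gamma}-\sum_jv_ju_j,\qquad C_j=\frac{a_j^2g(\sigma_j)^2\sigma_j^2}2+\frac{\mu_j^2}2+\psi(\sigma_j).$$

Integrating out $z$ in (1) gives

$$\mathcal L_0=\frac d2\log(2\pi\gamma)+\mathbb E\Big[\frac{\|\rho\|^2}2+\sum_jC_j\Big].$$

For a probability measure $q$ and a finite measure $\pi$, write $\mathrm{KL}(q\|\pi)=\int\log(dq/d\pi)\,dq$.

**Lemma A.4.** *Let $B(x)$ take values in a finite set $\mathcal B\subset[1,\infty)$. For each $j$ and each $B\in\mathcal B$, let $\pi_{j,B}$ be a measure on $\mathbb R$ of mass at most $Z$. For each $x$, choose laws $q_j$ with means $v_j(x)$, and put*

$$K_j=\frac{\mathrm{Var}(q_j)}{2B^2}+\mathrm{KL}(q_j\|\pi_{j,B}).$$

*Then*

$$h\le\mathcal L_0+\log|\mathcal B|+\kappa\log Z+\mathbb E\Big[d\log B+\sum_j(K_j-C_j)\Big].$$

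*Proof.* Define

$$F_B(x)=\int\mathcal N\Big(x\ \Big|\ b+\sqrt\gamma\sum_j\zeta_ju_j,\ \gamma B^2I\Big)\prod_j\pi_{j,B}(d\zeta_j),\qquad F=\sum_{B\in\mathcal B}F_B .$$

Then $\int F\le|\mathcal B|Z^\kappa$. Gibbs' inequality gives $h\le-\mathbb E\log F(x)+\log\int F$. Jensen's inequality under the product law $\prod_jq_j$ gives

$$-\log F(x)\le-\log F_{B(x)}(x)\le\frac d2\log(2\pi\gamma B^2)+\frac{\|\rho\|^2}{2B^2}+\sum_jK_j .$$

Take expectations and use $B\ge1$. ∎

**A reference measure.** Fix $t\ge1$ and $0<\tau\le\frac12$. Put $\bar a_j=\max(a_j,1/\tau)$ and $U=B\sqrt{2t}$, and let

$$\pi_{j,B}=\sum_{n\in\mathbb Z}e^{-t|n|}\delta_{nU}+e^{-t}\,\mathcal N\big(0,\max(\bar a_j,B)^2\big). \tag{5}$$

Its mass is $1+2e^{-t}/(1-e^{-t})+e^{-t}\le1+5e^{-t}$. We may therefore take $\log Z\le5e^{-t}$. We use two choices of $q_j$.

*Rounding.* Round $v_j$ without bias to its two neighbors in $U\mathbb Z$. This is a form of Maurey's sampling argument (Pisier, 1981), which Barron et al. (2008) used to interpret $\ell_1$ penalties as code lengths. The variance is at most $U|v_j|$. The KL term is at most $t\,\mathbb E|n|=t|v_j|/U$. Hence

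$$K_j\le\sqrt{2t}\,|v_j|/B. \tag{R}$$

*Gaussian.* Take $q_j=\mathcal N(v_j,B^2)$ and compare it with the last term of (5). The Gaussian KL formula gives

$$K_j\le t+\frac12+\log_+\frac{\bar a_j}B+\frac{v_j^2}{2\bar a_j^2}. \tag{G}$$

**Lemma A.5.** *For every admissible gate,*

$$C_j\ge\tau|v_j|\qquad\text{if }j\notin\mathcal A_\tau, \tag{6}$$

$$C_j\ge\frac{|v_j|}{2\bar a_j}+\frac{\psi(\tau)}2\qquad\text{if }j\in\mathcal A_\tau, \tag{7}$$

$$C_j\ge\frac{v_j^2}{2\bar a_j^2}+\log\frac{\bar a_j}4\qquad\text{if }j\in\mathcal A_\tau. \tag{8}$$

*Proof.* By the AM–GM inequality, the first two terms of $C_j$ sum to at least $\sigma_j|v_j|$. This proves (6).

Now let $j\in\mathcal A_\tau$. Since $0<g(\sigma_j)\le1$, we have $\mu_j^2\ge v_j^2/\bar a_j^2$. Since $\psi$ decreases on $(0,1]$, we have $\psi(\sigma_j)\ge\psi(\tau)\ge\psi(\frac12)>\frac14$. Inequality (7) follows from

$$\frac{v_j^2}{2\bar a_j^2}+\frac{\psi(\tau)}2\ge\frac{\sqrt{\psi(\tau)}\,|v_j|}{\bar a_j}.$$

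For (8), suppose first that $\bar a_j=1/\tau$. Then $\psi(\tau)\ge\log(1/\tau)-\frac12\ge\log(\bar a_j/4)$.

Otherwise $\bar a_j=a_j$. Put $s=a_jg(\sigma_j)\sigma_j\ge a_j\sigma_j/4$. Then

$$\frac{s^2}2+\psi(\sigma_j)\ge\frac{s^2-1}2-\log\sigma_j\ge\log\frac s{\sigma_j}\ge\log\frac{a_j}4 .$$

In both cases, adding $\mu_j^2/2$ gives (8). ∎

### A.3 Proof of Theorem 4.4

Use the measure (5) with $t=\Lambda$ and $\tau=e^{-\Lambda/3}$. Then $\kappa\log Z\le5d$.

**Choosing the scale.** For each $x$, let $k=\min(|\mathcal A_\tau|,d)$. Let $T$ consist of the $k$ members of $\mathcal A_\tau$ with the largest $\bar a_j$. Set

$$M=\begin{cases}1/\tau,&k<d,\\ \min_{j\in T}\bar a_j,&k=d,\end{cases}\qquad\qquad B=\sqrt{8\Lambda}\,M .$$

The $\bar a_j$ do not depend on $x$, so $B$ takes at most $\kappa+1$ values. Also $\log(\kappa+1)\le\Lambda+\log(2d)\le\Lambda+d$. With this choice of $B$, bound (R) reads $K_j\le|v_j|/(2M)$.

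**Latents outside $T$.** Use rounding. If $j\notin\mathcal A_\tau$, then (6) and $M\ge1/\tau$ give $K_j-C_j\le0$. If $j\in\mathcal A_\tau\setminus T$, then $\bar a_j\le M$, and (7) gives $K_j-C_j\le-\psi(\tau)/2$.

**Latents in $T$.** Here $\bar a_j\ge M$, so $\omega:=\bar a_j/B\ge(8\Lambda)^{-1/2}$. We claim that $q_j$ can be chosen so that

$$K_j-C_j\le\Lambda-\log B+3. \tag{9}$$

If $\omega^2\ge\frac12$, then (G) and (8) give

$$K_j-C_j\le\Lambda-\log B+\tfrac12+\log4+\log_+(1/\omega),$$

and the last three terms sum to less than $3$.

If $\omega^2<\frac12$, use (R) and (8). Maximizing over $v_j$ shows that $\sqrt{2\Lambda}\,|v_j|/B-v_j^2/(2\bar a_j^2)\le\Lambda\omega^2$. Therefore

$$K_j-C_j\le\Lambda\omega^2-\log\omega+\log4-\log B\le\frac\Lambda2+\frac12\log(8\Lambda)+\log4-\log B .$$

This implies (9), because $\log\Lambda\le\Lambda$ and $\frac12\log8+\log4<3$.

**Summation.** The terms $-\log B$ in (9) cancel $k$ of the $d$ copies of $\log B$ in Lemma A.4. The remaining $d-k$ copies occur only when $B=\sqrt{8\Lambda}/\tau$. Hence

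$$d\log B+\sum_j(K_j-C_j)\le k\Lambda+(d-k)\log\frac{\sqrt{8\Lambda}}\tau+3d-\frac{\psi(\tau)}2\big(|\mathcal A_\tau|-d\big)_+ .$$

We also have $\mathcal L_p\ge\mathcal L_0+p\,\mathbb Ek$ and $d-k=(d-|\mathcal A_\tau|)_+$. Lemma A.4 therefore yields

$$
\begin{aligned}
\mathcal L_p\ge{}&h-(\Lambda-p)d-9d-\Lambda\\
&+\Big(\Lambda-p-\log\frac{\sqrt{8\Lambda}}\tau\Big)\mathbb E\big(d-|\mathcal A_\tau|\big)_++\frac{\psi(\tau)}2\,\mathbb E\big(|\mathcal A_\tau|-d\big)_+ .
\end{aligned}
$$

For $\Lambda\ge7$ we have $\frac12\log(8\Lambda)\le\Lambda/3$. The first coefficient is thus at least $\Lambda/3-\Lambda/5\ge\Lambda/8$. The second is at least $\Lambda/6-\frac14\ge\Lambda/8$. So every model satisfies

$$\mathcal L_p\ge h-(\Lambda-p)d-9d-\Lambda+\frac\Lambda8\,\mathbb E\,\big|\,|\mathcal A_\tau|-d\,\big|. \tag{10}$$

The error terms in (4) and (10) sum to $17d+(2\bar r+1)L\Lambda+\Lambda+J\le\mathcal E$. Both assertions follow. ∎

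### A.4 Proofs of Theorem 4.6 and Corollary 4.7

By Lemma A.3, every $\Delta$-minimizer has $h-\mathcal L_0\ge G$. It remains to bound $h-\mathcal L_0$ from above.

**Part (a).** Apply Lemma A.4 with $B=1$ and, for a parameter $\epsilon>0$,

$$\pi_j=\delta_0+4\epsilon\,\mathcal N(0,a_j^2)+0.6\,\epsilon\,e^{-|\zeta|/2}\,d\zeta .$$

This measure has mass $1+6.4\epsilon$. There are three cases.

1. If $v_j=0$, take $q_j=\delta_0$. Then $K_j\le0\le C_j$.

2. If $v_j\ne0$ and $\sigma_j\le\frac12$, write $g=g(\sigma_j)\in[\frac14,1]$ and take $q_j=\mathcal N(v_j,a_j^2g^2\sigma_j^2)$. Then
$$K_j\le\frac{a_j^2g^2\sigma_j^2}2+\frac{g^2(\mu_j^2+\sigma_j^2)-1}2-\log(g\sigma_j)-\log(4\epsilon)\le C_j+\log\frac1\epsilon .$$

3. If $v_j\ne0$ and $\sigma_j>\frac12$, take $q_j=\mathcal N(v_j,1)$. Then
$$K_j\le-\frac12\log(2\pi)-\log(0.6\epsilon)+\frac{|v_j|+\sqrt{2/\pi}}2\le\frac{|v_j|}2+\log\frac1\epsilon\le C_j+\log\frac1\epsilon,$$
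where the last step is (6) with $\tau=\frac12$.

It follows that

$$h-\mathcal L_0\le6.4\kappa\epsilon+\bar s\log(1/\epsilon).$$

Choose $\epsilon=\bar s/(6.4\kappa)$, or let $\epsilon\to0$ if $\bar s=0$. Since $6.4e<18$, this proves (a).

**Part (b).** Use the measure (5) with $\tau=\frac12$ and the constant scale $B=\sqrt{8t}\ge2$. For $j\notin\mathcal A$, (R) and (6) give $K_j\le C_j$. For $j\in\mathcal A$, (G) and (8) give

$$K_j-C_j\le t+\tfrac12+\log4-\log\min(\bar a_j,B)\le t+\tfrac12+\log2<t+1.2 .$$

Lemma A.4 then yields

$$h-\mathcal L_0\le5\kappa e^{-t}+\frac d2\log(8t)+(t+1.2)\,\mathbb E|\mathcal A|,$$

which proves (b). ∎

**Corollary 4.7.** Let $m=\min(\kappa,d)$. The function $\Phi(s)=s\log(18\kappa/s)$ increases on $[0,\kappa]$, so it suffices to show $\Phi(m/250)<G$.

If $\kappa\le4d$, then $G\ge0.05m-0.01m=0.04m$. On the other hand, $\Phi(m/250)\le0.004\,m\log18000<0.04m$.

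If $\lambda=\kappa/d>4$, then $\lfloor\kappa'/d\rfloor\ge\max(2,\lambda/4)\ge\lambda^{1/3}$. Also $\lfloor d/2\rfloor-\bar r\ge d/3-d/200\ge0.3d$. Hence

$$G\ge(0.1\log\lambda-0.01)d>(0.034+0.004\log\lambda)d\ge\Phi(d/250).\qquad∎$$

### A.5 Proof of Theorem 4.8

**A support-counting bound.** Let $f$ be any measurable decoder, and let $\epsilon>0$. Put $\pi=\delta_0+\epsilon\,\mathcal N(0,1)$ and

$$F(x)=\int\mathcal N\big(x\mid f(\zeta),\gamma I\big)\prod_j\pi(d\zeta_j),\qquad\text{so that}\quad\int F\le e^{\kappa\epsilon}.$$

Under the hard gate, $\tilde z_j$ has law $\delta_0$ for $j\notin\mathcal A$ and law $\mathcal N(\mu_j,\sigma_j^2)$ for $j\in\mathcal A$. The KL divergences of these laws from $\pi$ are $0$ and $\mu_j^2/2+\psi(\sigma_j)+\log(1/\epsilon)$, respectively. Gibbs' and Jensen's inequalities, applied as in Lemma A.4, give

$$\mathcal L_p\ge h-\kappa\epsilon+(p+\log\epsilon)\,\mathbb E|\mathcal A|. \tag{11}$$

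The upper bounds (3) and (4) remain valid because the decoder class contains the affine maps.

**Parts (a)–(c).** For (a), take $\epsilon=d/\kappa$ in (11) and compare with (4):

$$(\Lambda-p)\big(d-\mathbb E|\mathcal A|\big)\le9d+(2\bar r+1)L\Lambda+J+\Delta\le\mathcal E+\Delta .$$

For (b), take $\epsilon=e^{1-p}$ and compare with (3).

For (c), take $\epsilon=1/\kappa$ and compare with (3):

$$(p-\log\kappa)\,\mathbb E|\mathcal A|\le(p+1)\bar r+J+\Delta+1 .$$

Rearranging gives the stated bound.

**Part (d).** Let $\mathcal R=\mathbb E\|x-f(\tilde z)\|^2$. Drop the nonnegative KL and price terms and minimize over $\gamma$. Together with (3), this gives

$$\frac d2\log\frac{2\pi e\mathcal R}d\le\mathcal L_p\le H+(p+1)\bar r+\Delta=(d-\bar r)\log\nu+O(1).$$

Thus $\mathcal R\to0$ as $\nu\to0$.

Under the hard gate, the reconstruction lies in $V_{\mathcal A(x)}$, where $V_A=b+\mathrm{span}\{w_j:j\in A\}$. Let $s_*>0$ be a lower bound on the singular values of the finitely many matrices $D_S$ that occur.

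Fix $S$ and a set $A$ with $|A|<|S|$. Some unit vector $u$ in the column space of $D_S$ is orthogonal to every $w_j$ with $j\in A$. Given $S$, the variable $u^\top x$ is Gaussian with standard deviation at least $s_*$. So for every $\delta>0$,

$$\mathbb P\big(\mathrm{dist}(x,V_A)\le\delta\mid S\big)\le\delta/s_* .$$

A union bound over $A$ and Markov's inequality give

$$\mathbb P\big(|\mathcal A|<|S|\big)\le2^\kappa\delta/s_*+\mathcal R/\delta^2 .$$

Letting $\nu\to0$ and then $\delta\to0$ shows that this probability tends to zero. Finally, part (c) and the bounds $J\le J_0$ and $|S|\le d$ give

$$\mathbb P\big(|\mathcal A|>|S|\big)\le\mathbb E|\mathcal A|-\bar r+\mathbb E\big(|S|-|\mathcal A|\big)_+\le\eta(J_0)+d\,\mathbb P\big(|\mathcal A|<|S|\big).$$

Adding the two probabilities proves (d). ∎
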